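# Dichotomic Search Protocols for Easy–Hard–Less-Hard Cost Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellmann and Kadioglu showed that one skewed binary search is optimal up to a constant factor, in both the expected and the worst case, when all positive trials have one cost and all negative trials another. We allow the cost on each side of the optimum to be any known, positive, nonincreasing function of the distance to the optimum, and we replace the constant factor by an additive term. For protocols that complete their trials and branch only on the answers, we show that a single recurrence determines both the optimal worst-case cost and the optimal expected cost under the uniform distribution, up to the cost of 36 trials. One deterministic protocol attains both bounds. The order of the error is best possible, and the result fails for unrestricted cost functions.

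## 1 Introduction

A feasibility solver can minimize an integer objective by answering a sequence of questions of the form "is there a solution of value at most $x$?" The answers differ in price. Sellmann and Kadioglu [10] charge $1$ for a positive trial and $c\ge1$ for a negative one. Their main result is that splitting the interval in the fixed ratio $a$ with $a^c+a=1$ is optimal in the $O$-calculus, both for a uniformly distributed optimum and in the worst case.

For this two-price model, exact solutions are known from the theory of Varn codes and lopsided trees [12, 5, 4, 1]. For commensurable prices, Efraimidis [2] gives a generalized Fibonacci search that is optimal under both criteria. What remains to be improved is the hypothesis of two prices.

Suppose that the minimum in $[0,100]$ is 50. The trials at 10 and at 49 both fail, but we expect the first to be easy and the second to be hard. Likewise, a solution of value at most 90 should be much easier to find than one of value 50. Sellmann and Kadioglu motivate their work by this easy–hard–less-hard pattern, and they name its absence from their model as the first obstacle to applying their theorem [10, Figure 2 and Section 3].

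The pattern changes the nature of the problem. The cost of a trial is no longer determined by its answer, so the remaining candidates have been charged different amounts. The worst case therefore no longer follows the usual recursion on the interval length.

The closest earlier model is that of Leng and Kempe [8], who build on [6, 7]. Their costs *increase* with the distance to the target, and their queries also detect equality. They show that bisection is a 4-approximation for symmetric costs, and they give an exact algorithm for polynomial costs of bounded degree. Streeter and Smith [11] do treat running times that peak in the middle of the interval. They use time-outs and bound a competitive ratio, which is a different question from finding the best protocol for a given cost curve.

In this paper, positive and negative trials at distance $d$ from the optimum cost $p(d)$ and $q(d)$, where $p$ and $q$ are arbitrary known, positive, nonincreasing functions. As in the theoretical model of [10], protocols complete their trials and branch only on the answers. For $n\ge2$ candidates, let $E(n)$ be the optimal expected cost under the uniform distribution and $W(n)$ the optimal worst-case cost. Set $U(1)=-\infty$ and

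$$U(m)=\min_{0<k<m}\ \max\{\,0,\ p(k)+U(k),\ q(m-k)+U(m-k)\,\}.\tag{1}$$

Our main result (Corollary 1) is

$$U(n)\ \le\ E(n)\ \le\ W(n)\ \le\ U(n)+36\max\{p(1),q(1)\}.$$

The error does not grow with $n$, with the ratio between $p$ and $q$, or with their rate of decay. For comparison, every protocol pays $p(1)+q(1)$ just to certify an interior optimum. We also show that every fixed splitting ratio can be worse than optimal by an unbounded factor, and we prove a companion theorem for nondecreasing costs.

## 2 Skewed Binary Search with Distance-Dependent Costs

**Definition 1.** *An unknown* optimum *$y$ lies in $\{1,\dots,n\}$. A* trial *at $x\ge y$ is* positive *and has* distance *$x-y+1$. A trial at $x<y$ is* negative *and has distance $y-x$. A* profile *is a pair of positive functions $p,q$ on the positive integers. A trial at distance $d$ costs $p(d)$ if it is positive and $q(d)$ if it is negative. The profile is* peaked *if $p$ and $q$ are nonincreasing, and its* peak *is then $V=\max\{p(1),q(1)\}$. A* protocol *knows $n$ and the profile, and chooses trials on the basis of earlier answers until $y$ is determined.*

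Trials whose answers are already known can be skipped. A deterministic protocol is therefore a full binary tree with leaves $1,\dots,n$ from left to right, in which each inner node tries the last leaf of its left subtree. The numbers $E(n)$ and $W(n)$ are the least average and the least maximum leaf cost of such a tree. A tree with more than $n$ leaves yields a protocol for its first $n$ leaves at no greater cost. Reflecting a tree exchanges the roles of $p$ and $q$.

For an edge $e$, let $s_e$ be the number of leaves below it. Let $g_e=p$ if $e$ is a left edge and $g_e=q$ otherwise. The leaves below $e$ have distances $1,\dots,s_e$ from the trial at the top of $e$. Hence the sum of all leaf costs is

$$\sum_e\ \sum_{d=1}^{s_e}g_e(d).\tag{2}$$

Define the *level* $\ell(u)$ of a node $u$ as the sum of $g_e(s_e)$ over the path from the root to $u$. By induction, $U(m)$ is the minimum, over all trees with $m\ge2$ leaves, of the largest level of an inner node.

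We begin with the expected case. The proof adapts the leaf-moving argument familiar from lopsided trees [12, 1].

**Theorem 1.** *For every peaked profile and every $n\ge2$, we have $E(n)\ge U(n)$.*

*Proof.* Take a tree that minimizes (2), and let $u$ be an inner node of largest level. Both children of $u$ are leaves, and $\ell(u)\ge U(n)$. We claim that $\ell(y)\ge\ell(u)$ for every leaf $y$.

This is clear if $y$ is a child of $u$. Otherwise, remove the two children of $u$ and attach two children to $y$. The contributions of the removed and the new edges to (2) cancel. An edge on the path to $u$ but not to $y$ contributes $g_e(s_e)$ less than before. An edge on the path to $y$ but not to $u$ contributes $g_e(s_e+1)\le g_e(s_e)$ more. All other contributions are unchanged. The total change is thus at most $\ell(y)-\ell(u)$, and it is nonnegative by optimality. This proves the claim.

Since $p$ and $q$ are nonincreasing, the cost of every leaf $y$ is at least $\ell(y)\ge U(n)$. $\square$

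The worst case is harder. Levels underestimate the cost of trials, and we must keep these errors from accumulating along any path. We first study how many leaves fit under a given level.

For the rest of this section and in Section 3, fix a peaked profile and $n\ge2$. Distances above $n$ do not affect $U(n)$ or any protocol for $n$ candidates, so we may assume that $p(d)=p(n)$ and $q(d)=q(n)$ for $d>n$. Costs are then bounded away from zero, and $U(m)\to\infty$. For a real number $b$, which we call a *budget*, define

$$\begin{aligned}N(b)&=\max\{m: U(m)\le b\},\\ X(b)&=\max\{m: p(m)+U(m)\le b\},\\ Y(b)&=\max\{m: q(m)+U(m)\le b\}.\end{aligned}$$

These functions are finite, nondecreasing, and equal to $1$ for $b<0$. Put

$$\alpha(b)=p(X(b)),\quad \beta(b)=q(Y(b)),\quad \varphi(b)=b-\alpha(b),\quad \psi(b)=b-\beta(b).$$

Both $\alpha$ and $\beta$ are nonincreasing and at most $V$. In particular, $\varphi$ and $\psi$ never shrink a gap between two budgets:

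$$b'\ge b\ \Longrightarrow\ \varphi(b')-\varphi(b)\ge b'-b\ \text{ and }\ \psi(b')-\psi(b)\ge b'-b.\tag{3}$$

The next lemma is a version, with varying delays, of the Fibonacci-type recurrence of the two-price model [5, 2].

**Lemma 1.** *For all $b$, we have $X(b)=N(\varphi(b))$ and $Y(b)=N(\psi(b))$. For $b\ge0$,*

$$N(b)=N(\varphi(b))+N(\psi(b)).\tag{4}$$

*If $b\ge0$ and $v\ge\max\{\alpha(b),\beta(b)\}$, then*

$$N(b)\ge2N(b-v),\tag{5}$$

*and every integer $J\ge 1$ with $\varphi^J(b)\le b-v$ satisfies*

$$N(b)\le 2J\,Y(b).\tag{6}$$

*Proof.* Since $U(X(b))\le\varphi(b)$, the number $m=N(\varphi(b))$ is at least $X(b)$. Then $p(m)\le\alpha(b)$, so $p(m)+U(m)\le b$ and $m\le X(b)$. The argument for $Y$ is the same.

For $b\ge0$, recurrence (1) gives $N(b)=X(b)+Y(b)$. This is (4), and (5) follows by monotonicity. The inequality $N(z)\le N(\varphi(z))+Y(z)$ holds for negative $z$ as well. Applying it $J$ times gives

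$$N(b)\le J\,Y(b)+N(b-v)\le J\,Y(b)+N(b)/2.\qquad\square$$

By (5), the price of one expensive trial doubles $N$. We now show that doubling becomes much cheaper once the two prices have been far apart over a long range of budgets.

**Lemma 2.** *Let $k\ge4$ be an integer and $R=2^{k+2}$. Suppose that $t\ge0$, $\beta(t)\le v$ and $\alpha(t)\le v/R$. Then*

$$N(b+57v/k)\ge2N(b)\qquad\text{for all } b\ge t+k(k+1)v.$$

*Proof.* A *word* is a tuple $w=(j_1,\dots,j_k)$ of nonnegative integers. It acts on a budget in $k$ *runs*, where run $i$ applies $\varphi$ exactly $j_i$ times and then $\psi$ once. Write $z^w$ for the result when the starting budget is $z$.

When (4) is unrolled into a tree, distinct words lead to nodes of which neither is an ancestor of the other. Hence, for any set of words with $z^w\ge0$,

$$\sum_w N(z^w)\le N(z).\tag{7}$$

For the starting budget $b$, call $N(b^w)$ the *mass* of $w$. Let $S_i(w)$ be the total decrease caused by the $\varphi$-steps of run $i$, and let $S(w)=\sum_iS_i(w)$.

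*Step 1: most of the mass has no long run.* Call $w$ *short* if $S_i(w)<kv$ for all $i$. After $i$ runs of a short word, the budget is at least $t+(k-i)(k+1)v$.

For $z\ge t+kv$, let $J$ be least with $\varphi^J(z)\le z-kv$. By (4) and $k$ applications of (5),

$$\sum_{j<J}N(\psi(\varphi^j(z)))=N(z)-N(\varphi^J(z))\ge(1-2^{-k})N(z).$$

Applying this to each run, we find that the short words have total mass at least $(1-2^{-k})^kN(b)\ge\frac34N(b)$.

*Step 2: the short words with $S(w)\ge4v$ have mass at most $\frac14N(b)$.* For $z\ge t$ and $j\le R$, we have $\varphi^j(z+2v)\ge z+v$. Also $\psi(z+v)\ge z$. So (4) gives

$$N(z+2v)\ge R\,N(z).\tag{8}$$

Let $w$ be short with $S(w)\ge4v$, and let $w'=(\lfloor j_1/2\rfloor,\dots,\lfloor j_k/2\rfloor)$. Within a run of $w$, the lengths of the $\varphi$-steps are nondecreasing. The first $\lfloor j_i/2\rfloor$ steps of run $i$ therefore account for at most $S_i(w)/2$. By (3), the savings of the runs accumulate, and

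$$b^{w'}\ge b^w+S(w)/2\ge b^w+2v.$$

By (8), the mass of $w'$ is at least $R$ times that of $w$. The map $w\mapsto w'$ is at most $2^k$-to-one. By (7), the words in question have total mass at most $2^kN(b)/R=\frac14N(b)$.

*Step 3: one run is often cheap.* By Steps 1 and 2, the short words with $S(w)<4v$ have mass at least $\frac12N(b)$. Each of them satisfies $S_i(w)\le8v/k$ for at least $k/2$ indices $i$. By averaging, there is one index $i$ for which the set $\mathcal A$ of short words with $S_i(w)\le8v/k$ has mass at least $\frac14N(b)$.

*Step 4: stretching that run.* Let $\varepsilon=57v/k$. For $w\in\mathcal A$ and $\rho\in\{0,\dots,7\}$, let $w_\rho$ be $w$ with $j_i$ replaced by $8j_i+\rho$. All these words are distinct. We claim that $(b+\varepsilon)^{w_\rho}\ge b^w$.

Let $z$ be the budget before run $i$ when $w$ acts on $b$. By (3), the corresponding budget when $w_\rho$ acts on $b+\varepsilon$ is at least $z+\varepsilon$. A $\varphi$-step that starts at or above $z$ has length at most $\alpha(z)$. Since $j_i\alpha(z)\le S_i(w)$, we have

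$$(7j_i+\rho)\,\alpha(z)\le 56v/k+7v/R\le\varepsilon.$$

So the budget is still at least $z$ after the first $7j_i+\rho$ steps of the run. The remaining steps are those of $w$, and the claim follows from (3).

Finally, (7) gives $N(b+\varepsilon)\ge8\sum_{w\in\mathcal A}N(b^w)\ge2N(b)$. $\square$

## 3 Skewed Dichotomic Search for Peaked Profiles

Recurrence (4) suggests a protocol: keep a budget, and apply $\varphi$ after a positive trial and $\psi$ after a negative one. A positive trial is then charged $p(X(b))$, which can be too little if its distance is below $X(b)$.

To control this error, we add small *bonuses* to the budget at certain points. Each bonus doubles the guaranteed size of the subtrees above it. This moves the earlier trials apart, so that fewer of them can be close to the optimum. We will see that wherever much error accumulates, Lemma 2 applies and bonuses are cheap.

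### 3.1 Placing the Bonuses

The initial budget is $B=\min_{m\ge n}U(m)$. Thus $0\le B\le U(n)$ and $N(B)\ge n$. For integers $s\ge0$, let $v_s=2^{-s}V$ and define the *band*

$$I_s=\{b\in[0,B]:\ v_s/2<\max\{\alpha(b),\beta(b)\}\le v_s\}.$$

The nonempty bands are intervals that partition $[0,B]$. For $1\le d<n$, put

$$\Delta_d=p(d)-p(d+1),\qquad b_d=\min_{m>d}\,\bigl(p(m)+U(m)\bigr).$$

The numbers $b_d$ are positive and nondecreasing, and $X(b)>d$ holds exactly when $b\ge b_d$. Let $D_s=\{d<n:b_d\in I_s\}$. The error caused by the drop $\Delta_d$ will be measured by

$$\omega_d=\Delta_d\cdot\max\left\{0,\ \frac{d}{2Y(b_d)}-2\right\}.$$

**Lemma 3.** *Fix $s$ and let $v=v_s$.*

*(a) For $d\in D_s$, we have $\omega_d\le v\Delta_d/p(d)\le v$. If $p(d)\ge v$, then $\omega_d=0$.*

*(b) For every $z$, the sum of $\omega_d$ over all $d\in D_s$ with $b_d\in[z-v,z]$ is at most $2v$.*

*Proof.* For $d\in D_s$, let $J_d$ be least with $\varphi^{J_d}(b_d)\le b_d-v$. Since $d<N(b_d)$, inequality (6) gives $\omega_d\le\Delta_d\max\{0,J_d-2\}$. We may therefore restrict attention to those $d$ with $J_d\ge3$.

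(a) Consider the $\varphi$-steps that start at $\varphi^j(b_d)$ for $1\le j\le J_d-2$. They start below $b_d$, where $X\le d$, so each has length at least $p(d)$. They all end above $b_d-v$. Hence $(J_d-2)p(d)<v$, which gives both assertions.

(b) Let $z_l=\varphi^l(z)$. Given $d$ with $b_d\in[z-v,z]$, let $i\ge1$ be least with $z_i<b_d$. Since $z_{i-1}\ge b_d$,

$$z_{i+J_d-2}\ge\varphi^{J_d-1}(b_d)>z-2v.$$

So each of the $J_d-2$ indices $l=i,\dots,i+J_d-3$ satisfies both $X(z_l)\le d$ and $z_{l+1}>z-2v$. Exchanging the order of summation, we get

$$\sum_d\omega_d\le\sum_{l:\,z_{l+1}>z-2v}\ \sum_{d\ge X(z_l)}\Delta_d\le\sum_{l:\,z_{l+1}>z-2v}\alpha(z_l)\le2v,$$

where the last sum telescopes because $\alpha(z_l)=z_l-z_{l+1}$. $\square$

Part (a) says that much error requires a large drop of $p$. Part (b) says that it requires a long range of budgets. These are the two hypotheses of Lemma 2. For $d\in D_s$ and integers $j\ge1$, define

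$$\mu_d=\frac1{v_s}\sum_{d'\in D_s,\ d'\le d}\omega_{d'},\qquad M_j=4\,(57j^2)^2.$$

**Lemma 4.** *If $d\in D_s$ and $\mu_d\ge M_j$, then $[b_d-2v_s,\,b_d]\subseteq I_s$, and*

$$N(b+v_s/j^2)\ge2N(b)\qquad\text{for all } b\ge b_d-2v_s.$$

*Proof.* Let $v=v_s$ and $k=57j^2$. Let $d_0$ be the least element of $D_s$ with $\mu_{d_0}\ge k+2$. By Lemma 3(a), we have $\mu_{d_0}<k+3$. The same lemma and the inequality $1-x\le\ln(1/x)$ give

$$k+2\le\mu_{d_0}\le\sum_{d'\le d_0,\ p(d')<v}\ln\frac{p(d')}{p(d'+1)}\le\ln\frac{v}{p(d_0+1)}.$$

So $t=b_{d_0}$ satisfies $\alpha(t)\le p(d_0+1)\le2^{-k-2}v$. Also $\beta(t)\le v$, because $t\in I_s$.

Suppose that $[t,b_d]$ could be covered by $k(k+1)+2$ closed intervals of length $v$. Lemma 3(b) would then give

$$\mu_d\le k+3+2(k^2+k+2)<4k^2=M_j,$$

a contradiction. Hence $b_d-2v\ge t+k(k+1)v$. The first assertion follows because $I_s$ is an interval containing $t$ and $b_d$. The second follows from Lemma 2. $\square$

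For each pair $(s,j)$ such that some $d\in D_s$ has $\mu_d\ge M_j$, take the least such $d$. Create a bonus with *position* $b_d$, *scale* $v_s$ and *amount* $v_s/j^2$. Create a second family of bonuses in the same way, with the roles of $p$ and $q$ exchanged. This exchange changes neither $N$ nor the bands.

Number all bonuses $1,\dots,r$ in order of nondecreasing position. Write $\tau_i$, $\lambda_i$ and $\varepsilon_i$ for the position, scale and amount of bonus $i$. Then $\varepsilon_i\le\lambda_i$, and

$$\sum_i\varepsilon_i\le2\sum_{s\ge0}v_s\sum_{j\ge1}j^{-2}=\tfrac{2\pi^2}{3}V<6.6\,V.\tag{9}$$

The numbers $\tau_i-2\lambda_i$ are nonnegative and also nondecreasing. Indeed, each interval $[\tau_i-2\lambda_i,\tau_i]$ lies in one band, and bonuses in the same band have the same scale.

### 3.2 The Protocol

A *state* $(b,i)$ consists of a budget and the number of unused bonuses. It is *admissible* if $i=0$ or $b\ge\tau_i-2\lambda_i$. Our protocol is the tree $T(B,r)$ of Algorithm 1, restricted to its first $n$ leaves.

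> **Search tree $T(b,i)$:**
>
> 1. If $i\ge1$ and $b<\tau_i-\lambda_i$, use bonus $i$: return $T(b+\varepsilon_i,\,i-1)$.
> 2. Otherwise, if $b\ge0$, return a node with left subtree $T(\varphi(b),i)$ and right subtree $T(\psi(b),i)$. Call this node a *main trial* with state $(b,i)$.
> 3. Otherwise, return the complete binary tree of depth 24.
>
> **Algorithm 1:** Skewed Search with Bonuses

**Lemma 5.** *The recursion from $(B,r)$ terminates. Every state $(b,i)$ that it reaches is admissible and has the following properties.*

*(a) The tree $T(b,i)$ has at least $2^{24+i}N(b)$ leaves.*

*(b) We have $b\le B$, and $b\ge\tau_h$ implies $i\ge h$.*

*Proof.* On any path, Step 1 occurs at most $r$ times, and Step 2 lowers the budget by at least $\min\{p(n),q(n)\}$. This gives termination.

The initial state is admissible. Step 1 preserves admissibility because $\tau_i-2\lambda_i$ is nondecreasing in $i$. In Step 2 with $i\ge1$, we have $b\ge\tau_i-\lambda_i$. The latter point lies in the band of bonus $i$, so $\alpha(b),\beta(b)\le\lambda_i$ and both new states are admissible.

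We prove (a) by induction from the bottom. In Step 3, we have $b<0$, so $N(b)=1$ and, by admissibility, $i=0$. Step 2 preserves the bound by (4). Step 1 preserves it because $N(b+\varepsilon_i)\ge2N(b)$ by Lemma 4.

For (b), note that using bonus $h$ produces a budget below $\tau_h-\lambda_h+\varepsilon_h\le\tau_h\le B$. Any bonus used later has position at most $\tau_h$. So the budget stays below $\tau_h$ from then on. $\square$

**Theorem 2.** *For every peaked profile and every $n\ge2$, the protocol costs at most $U(n)+36V$ for every optimum. For rational costs, it can be constructed in time polynomial in the size of the table $(p(d),q(d))_{d\le n}$.*

*Proof.* Fix a leaf $y$ of $T(B,r)$. Its last 24 trials cost at most $24V$. Charge a main trial with budget $b$ the amount $\alpha(b)$ if it is positive and $\beta(b)$ if it is negative. The final budget is at least $-V$, so by (9) the charges sum to at most $B+7.6V$.

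It remains to bound the excess of the true costs over the charges. A positive main trial with budget $b$ and distance $\delta$ costs

$$p(\delta)\le\alpha(b)+\sum_{d<n:\ \delta\le d<X(b)}\Delta_d.$$

The excess of the positive trials is therefore at most $\sum_d\Delta_dK_d$, where $K_d$ counts the positive main trials on the path to $y$ that have distance at most $d$ and budget at least $b_d$. By Lemma 5(b), $K_d=0$ unless $d$ lies in some $D_s$.

For $d\in D_s$, let $j(d)$ be the number of $j\ge1$ with $M_j\le\mu_d$. At least $j(d)$ bonuses have position at most $b_d$. By Lemma 5(b), each trial counted by $K_d$ has a state $(b,i)$ with $i\ge j(d)$. By Lemma 5(a), its right subtree has at least

$$2^{24+i}N(\psi(b))\ge2^{24+j(d)}\,Y(b_d)$$

leaves. If the first of these trials is at $x$, then the right subtrees of all the others are disjoint and lie in $(y,x]$. Since $x-y<d$,

$$K_d\le1+2^{-24-j(d)}\,\frac{d}{Y(b_d)}.$$

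The definition of $\omega_d$ gives $\Delta_d\,d/Y(b_d)\le4\Delta_d+2\omega_d$, and so

$$\Delta_dK_d\le(1+2^{-22})\Delta_d+2^{-23-j(d)}\omega_d.\tag{10}$$

For each $j\ge0$, the elements $d\in D_s$ with $j(d)=j$ have $\mu_d<M_{j+1}$. Their weights $\omega_d$ thus sum to at most $M_{j+1}v_s$. Using $\sum_{j\ge1}j^42^{-j}=150$, we find

$$\sum_{j\ge0}2^{-j}M_{j+1}=4\cdot57^2\cdot300<2^{22}.$$

Summing (10) over $d$, with $\sum_d\Delta_d\le V$, gives

$$\sum_d\Delta_dK_d\le(1+2^{-22})V+\sum_{s\ge0}\frac{v_s}{2}<2.1\,V.$$

By reflection, the second family of bonuses gives the same bound for the negative trials. The total cost is at most

$$B+(24+7.6+4.2)V\le U(n)+36V.$$

For the running time, note that $N(b)<n$ for $b<B$, so $N(B)<2n$ by (4). The values $U(1),\dots,U(2n)$ therefore determine $B$, the functions $N,X,Y$ on budgets up to $B$, and all bonuses. Since $\mu_d\le|D_s|$, there are at most $2n$ bonuses. Each application of Step 2 strictly lowers $N(b)$, so the tree has depth $O(n^2)$. A depth-first traversal that stops at the $n$-th leaf produces the protocol in polynomial time. $\square$

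A randomized protocol is a distribution over trees, so its expected cost for a uniform optimum is at least $E(n)$. Together with Theorems 1 and 2, this gives our main result.

**Corollary 1.** *For every peaked profile with peak $V$ and every $n\ge2$,*

$$U(n)\le E(n)\le W(n)\le U(n)+36V.$$

*The worst-case cost of Algorithm 1 exceeds the expected cost of any deterministic or randomized protocol, for a uniformly distributed optimum, by at most $36V$.*

Every protocol must try $y$ if $y<n$, and $y-1$ if $y>1$. Hence $E(n)\ge V/2$. Algorithm 1 is therefore optimal within an absolute constant factor for all peaked profiles, under both criteria. The factor tends to $1$ whenever $E(n)/V\to\infty$.

## 4 Examples and Limits

For $p\equiv1$ and $q\equiv c\ge1$, recurrence (4) reads $N(b)=N(b-1)+N(b-c)$. With $a^c+a=1$, induction gives $a^{-b}\le N(b)\le a^{-b-c}$ for $b\ge-c$. We recover the classical value $\log n/\log(1/a)+O(c)$ for both optima. When costs decay with the distance, the answer looks quite different.

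**Corollary 2.** *Fix $0<\theta<1$, and let $p(d)=d^{-\theta}$ and $q\equiv1$. Then both $E(n)$ and $W(n)$ equal*

$$\frac{\ln\ln n}{\ln(1/(1-\theta))}+O_\theta(1).$$

*Proof.* Here $Y(b)=N(b-1)$. For $b\ge0$, apply (6) with $v=1$ and $J=\lceil1/\alpha(b)\rceil\le2N(b)^\theta$. This gives $N(b)^{1-\theta}\le4N(b-1)$, and by iteration $\ln N(b)=O_\theta((1-\theta)^{-b})$. Since $n\le N(U(n))$, Theorem 1 gives the lower bound.

For the upper bound, we use a doubly exponential sequence of interval lengths, as in [6, 7]. For $m\ge2$, splitting off blocks of size $m$ in (1) gives

$$U(Km)\le U(m)+1+\sum_{j=1}^{K-1}(jm)^{-\theta}.$$

Let $m_{i+1}=K_im_i$, where $K_i=\lceil(m_i^\theta/i^2)^{1/(1-\theta)}\rceil$. Then

$$U(m_{i+1})\le U(m_i)+1+\frac1{(1-\theta)i^2},\qquad \ln m_{i+1}\ge\frac{\ln m_i-2\ln i}{1-\theta}.$$

If $m_1$ is large enough in terms of $\theta$, it follows that $\ln m_i\ge(1-\theta)^{1-i}$ and $U(m_i)\le i+O_\theta(1)$. Now apply Theorem 2 to the first $m_i\ge n$. $\square$

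Could a fixed ratio have been enough? With $m$ candidates left, the search of [10] with balance $a$ tries candidate number $1+\lfloor a(m-2)\rfloor$.

**Proposition 1.** *For every integer $H\ge2$ and $n=H^H$, there is a peaked profile with $W(n)\le\lceil\log_2H\rceil+3$ on which every fixed balance $a\in[0,1]$ has worst-case cost at least $H/2$.*

*Proof.* Let $q\equiv1$. Let $p(d)=1$ for $d\le H$ and $p(d)=1/n$ otherwise. Try $n-H,n-2H,\dots,H$, stopping at the first negative answer, and bisect the remaining $H$ candidates. Before the bisection, at most two trials cost $1$, and the others cost at most $1$ in total. This proves the bound on $W(n)$.

If $1-a\ge1/H$, take $y=n$. Each trial costs $1$ and keeps at least $1+(m-2)/H\ge m/H$ of the $m$ candidates. So at least $H$ trials are needed.

If $1-a<1/H$, take $y=1$. The number of candidates first enters $[1,H]$ at a value of at least $H-1$, and it then falls by at most $2$ per trial. So at least $H/2$ trials have distance at most $H$. $\square$

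An error of order $V$ in Corollary 1 is unavoidable. For $p\equiv q\equiv V$ and $n=2^h+1$, we have $W(n)=(h+1)V$ and $E(n)=(h+2/n)V$. Some assumption on the shape of the profile is needed as well.

**Proposition 2.** *For arbitrarily large $r$, there are $n$ and a profile with values in $(0,1]$ such that $E(n)\le3$ and $W(n)\ge r$.*

*Proof.* Let $r+1$ be a power of two, $h_i=(2r+2)^i$ and $n=h_r$. Let $Z$ be the set of integers in $\bigcup_{0\le i<r}(rh_i,(r+1)h_i]$. Let $p=q$ equal $1$ on $Z$ and $1/n$ elsewhere.

Under bisection, the trial that leaves $2^j$ candidates has a distance uniform in $\{1,\dots,2^j\}$. Hence

$$E(n)\le1+\sum_j\frac{|Z\cap[1,2^j]|}{2^j}\le1+\sum_{d\in Z}\frac2d\le3.$$

For the worst case, an adversary keeps an interval of $h_{i+1}$ candidates and answers consistently with it until a trial splits it. The larger side has at least $(r+1)h_i$ candidates. The adversary keeps the $h_i$ candidates on that side whose distances lie in $(rh_i,(r+1)h_i]$. All of them pay $1$ for this trial. Doing so for $i=r-1,\dots,0$ forces a cost of at least $r$. $\square$

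Finally, we consider costs that grow with the distance, as in [8] but with the two-way trials of Definition 1. The same recurrence works, and no bonuses are needed. The proof compares successive differences, in the spirit of Fredman and Knuth's treatment of minimization recurrences [3] and of the incremental construction of Varn codes [9].

**Theorem 3.** *Let $p$ and $q$ be positive and nondecreasing, let $n\ge2$, and put $V=\max\{p(n-1),q(n-1)\}$. Then a tree attaining $U(n)$ has worst-case cost at most $E(n)+2V$.*

*Proof.* Let $\bar U(1)=0$ and $\bar U(m)=U(m)+\max\{p(1),q(1)\}$ for $m\ge2$. Levels now overestimate costs, so the tree costs at most $\bar U(n)$ at every leaf.

Take a tree with $m\ge2$ leaves that minimizes (2), and remove the children of an inner node $u$ of largest level. This lowers (2) by $\ell(u)+p(1)+q(1)\ge\bar U(m)$. Thus $mE(m)-(m-1)E(m-1)\ge\bar U(m)$, and

$$nE(n)\ge\sum_{m=1}^n\bar U(m).$$

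Removing two sibling leaves raises no level, so $\bar U$ is nondecreasing. A split in the middle gives $\bar U(m)\le\bar U(\lceil m/2\rceil)+V$ for $2\le m\le n$. Hence $\bar U(m)\ge\bar U(n)-V\lceil\log_2(n/m)\rceil$ for $m\le n$. Since

$$\sum_{m=1}^n\lceil\log_2(n/m)\rceil=\sum_{j\ge0}|\{m\ge1:m<n2^{-j}\}|\le2n,$$

we obtain $E(n)\ge\bar U(n)-2V$. $\square$

## 5 Conclusions

The agreement between the expected and the worst case that Sellmann and Kadioglu found for two prices holds for every peaked profile, up to the cost of a constant number of trials. Recurrence (1) takes the place of the equation $a^c+a=1$, and a search that tracks a budget takes the place of the fixed balance. The constant 36 has not been optimized. Our protocol needs to know the profile, and our lower bound does not cover strategies that interrupt trials or draw inferences from running times.
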